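# Time–Tightness Trade-offs in Guaranteed Quantization Error Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case output error between a neural network and its quantized version can be computed exactly by reachability analysis of a merged network. If each network has at most $R$ activation patterns, this takes about $R^2$ linear programs, against $R$ for either network alone. This paper asks how much of the extra cost can be saved by accepting a looser bound, and proves two lower bounds under the Strong Exponential Time Hypothesis. For ReLU networks and every integer $k\ge1$, no algorithm running in time $R^{1+1/k-\varepsilon}$ bounds the error within a factor less than $2k+1$. If threshold neurons are also allowed, no algorithm running in time $R^{2-\varepsilon}$ achieves even a factor $o(\log R)$. Both results hold at every fixed precision, even when rounding changes only one bias. In the other direction, $2R$ linear programs determine the error to second order in the quantization step for almost every ReLU network.

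## I. Introduction

Quantization reduces the memory footprint of a neural network by storing its parameters with fewer digits. Before a quantized network replaces the original in a safety-critical system, the difference between their outputs must be bounded over all admissible inputs. Cooke, Mo and Xiang [1] compute this guaranteed quantization error by running the two networks side by side in one merged network and analyzing its output range. Merging doubles the number of neurons, and it can square the number of polytopes that exact reachability analysis must visit.

Many methods therefore settle for a sound but looser bound, for example differential verification [2], [3] and zonotope propagation [4]. Some loss is unavoidable in polynomial time. Approximate equivalence of ReLU networks is coNP-complete [5], exact equivalence is coNP-complete with two hidden layers [6], and verification remains hard in quantized arithmetic [7]. For a single network, region enumeration is optimal up to a constant factor in the exponent under the Exponential Time Hypothesis [8]. The strong form of that hypothesis has been applied to numerical tasks on networks [9]. These results do not separate the cost of comparing two networks from the cost of analyzing one. In particular, they leave open whether a bound within a factor of 10 can be had at the cost of analyzing the two networks separately.

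In this work, we show that no constant factor can be had at that cost. With threshold neurons, which model hard routing and mode switches, we show that the merged network is essentially optimal for every constant factor.

The usual route to a quadratic lower bound gives each side a fixed half of the variables of a formula [10]. This is the case $k=1$ below, and it stops at factor 3. The reason is that inputs failing the first half, both halves, and the second half link the two extreme outputs by three small differences. The same factor arises in $\ell_\infty$ nearest-neighbor search [11]. Our contribution is to pass this barrier by letting each network choose what to test next according to the failures it has seen.

Three ingredients have precedents. Computing a parabola by folding follows [12], [13], and amplifying a rounding error into a switch follows [14]. The counter in Section III-C is analogous to the one used for randomized coordinated attack [15].

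Section II gives the preliminaries. Section III proves the main results, Section IV illustrates the constructions, and Section V concludes.

## II. Preliminaries

We consider feedforward networks
$$
\mathbf u_0=\mathbf u,\qquad \mathbf u_\ell=\phi_\ell(\mathbf W_\ell\mathbf u_{\ell-1}+\mathbf b_\ell),\qquad \Phi(\mathbf u)=\mathbf u_L
$$
with rational parameters, one linear output, and input set $\mathcal U=[0,1]^{n_u}$. In a *ReLU network*, every hidden neuron applies $z_+=\max(z,0)$. In a *ReLU–threshold network*, every hidden neuron applies either $z_+$ or $\mathbf 1[z>0]$.

Fix a step $\delta$ such that $1/\delta$ is a positive integer. Fix any quantizer $\mathsf Q$ that keeps multiples of $\delta$ unchanged and sends every other number to one of its two neighboring multiples. Truncation to four decimal places, as used in [1], is an example. Applying $\mathsf Q$ to all parameters of $\Phi$ gives $\Phi_{\mathsf Q}$.

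**Definition 1.** The guaranteed quantization error [1] is
$$
\rho=\sup_{\mathbf u\in\mathcal U}|\Phi(\mathbf u)-\Phi_{\mathsf Q}(\mathbf u)|.
$$
A number $\gamma$ is an *$\alpha$-tight bound* if $\rho\le\gamma\le\alpha\rho$.

**Definition 2.** The *activation pattern* at $\mathbf u$ is the set of hidden neurons with positive pre-activation. We write $R$ for the larger of the numbers of patterns that $\Phi$ and $\Phi_{\mathsf Q}$ take on $\mathcal U$. The notation $O^*$ hides factors polynomial in the bit length of the problem instance.

**Remark 1.** The inputs with a given pattern form a convex set described by linear inequalities, and the network is affine on this set. A depth-first search over the neurons, pruned by linear programming, lists the patterns and finds the output range in time $O^*(R)$. A pattern of the merged network is a pair of patterns, so the approach of [1] yields $\rho$ exactly in time $O^*(R^2)$.

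The Strong Exponential Time Hypothesis (SETH) [16] asserts that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $n$ variables cannot be decided in time $O^*(2^{(1-\varepsilon)n})$. We also use the following result.

**Sparsification Lemma** [17]. *For all $q$ and $\eta>0$ there is a constant $C$ such that any $q$-CNF formula on $n$ variables can be written, in time $O^*(2^{\eta n})$, as a disjunction of at most $2^{\eta n}$ $q$-CNF formulas with at most $Cn$ clauses each.*

## III. Limits of Quantization Error Computation

### A. One Rounded Bias as a Switch

It is convenient to describe networks as circuits. A *circuit* is a sequence of gates, each applying an activation function to an affine combination of the inputs and earlier gates. Its output is another such combination, and all coefficients are integers. Activation patterns of circuits are defined as for networks.

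**Lemma 1.** *Given a circuit $\Psi(\mathbf u,\lambda)$, one can construct in polynomial time a network with*
$$
\Phi=\Psi(\cdot,0),\qquad \Phi_{\mathsf Q}=\Psi(\cdot,1)\qquad\text{on }\mathcal U.
$$
*Only ReLU neurons are added, and only one bias is changed by $\mathsf Q$. The two networks have the same numbers of patterns as $\Psi(\cdot,0)$ and $\Psi(\cdot,1)$, respectively.*

*Proof.* Take a neuron $c$ with zero weights and bias $1+\delta/2$. With two ReLU neurons, compute
$$
\lambda=\left|(2/\delta)(c-1)-1\right|.
$$
Then $\lambda=0$ in $\Phi$. Rounding makes $c$ equal to $1$ or $1+\delta$, so $\lambda=1$ in $\Phi_{\mathsf Q}$.

Next, place the gates of $\Psi$ in successive layers. Interval arithmetic gives an integer $B$ of polynomial bit length that exceeds the modulus of every input and gate value. Carry each value $z$ forward in ReLU neurons holding $z+B$. These neurons are always active, so they create no patterns. All parameters except the bias of $c$ are integers and are unchanged by $\mathsf Q$. ∎

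### B. ReLU Networks

Fix $k\ge1$. We first encode a formula as $k+1$ tests, all performed by the same circuit on short vectors of signals.

**Lemma 2.** *Fix $q$, $C$ and $\eta>0$. From a $q$-CNF formula with $n$ variables and at most $Cn$ clauses, one can construct in polynomial time, with $n_u=O(n)$,*

- *integer linear maps $\mathbf v_1(\mathbf u),\dots,\mathbf v_{k+1}(\mathbf u)$ of a common output dimension at most $\eta n+O(1)$,*
- *a ReLU circuit $\pi$ with at most $\eta n+O(1)$ gates, and*
- *a ReLU circuit $D$ with $n/(k+1)+O(1)$ gates,*

*such that the scores*
$$
h_t(\mathbf u)=k\Big(1-(k+1)\big[\pi(\mathbf u)+D(\mathbf v_t(\mathbf u))\big]\Big)_+ \tag{1}
$$
*have the following properties. If the formula is satisfiable, some $\mathbf u\in\mathcal U$ has $h_1=\dots=h_{k+1}=k$. Otherwise, every $\mathbf u\in\mathcal U$ has $h_t=0$ for some $t$.*

*Proof.* Let $p=\lceil3/\eta\rceil$. After adding $O(1)$ unused variables, divide the variables into $k+1$ equal blocks, and each block into *words* of $p$ variables. Identify the assignments of a word with the integers $0,\dots,2^p-1$. Divide the clauses into at most $\eta n+1$ groups of at most $\lceil C/\eta\rceil$ clauses.

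An *option* of a group $\Gamma$ is an assignment, to all words that $\Gamma$ involves, that satisfies $\Gamma$. Each group has $O(1)$ options. Introduce one input $u_o$ for each option $o$ of each group, and put
$$
\pi(\mathbf u)=\sum_\Gamma\Big(1-\sum_{o\text{ of }\Gamma}u_o\Big)_+ .
$$
Let $\sigma_{ow}$ be the value that option $o$ gives to word $w$. Summing over the options that assign $w$, define the three moments $a_i=\sum_o u_o\sigma_{ow}^{\,i}$ for $i=0,1,2$, and
$$
d_w=\min_{\sigma}\sum_o u_o(\sigma_{ow}-\sigma)^2=\min_{\sigma}\,(a_2-2\sigma a_1+\sigma^2a_0), \tag{2}
$$
where $\sigma$ ranges over $\{0,\dots,2^p-1\}$. The vector $\mathbf v_t$ lists the moments of the words in block $t$, and $D(\mathbf v_t)$ is the sum of their values $d_w$.

First, we show that (2) needs only $p$ gates. Write $P(\sigma)$ for the quadratic in (2), and let $A=2^p-1$. Then
$$
P(A-\sigma)-P(\sigma)=(A-2\sigma)(Aa_0-2a_1).
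$$
For $\sigma<2^{p-1}$ we have $A-2\sigma>0$. Hence, with $z=(2a_1-Aa_0)_+$,
$$
\min\{P(\sigma),P(A-\sigma)\}=(a_2-Az)-2\sigma(a_1-z)+\sigma^2a_0 .
$$
One gate thus produces a problem of the same form with half the range. After $p$ steps only $\sigma=0$ remains. So $D$ uses one gate per variable of a block.

If the formula is satisfiable, set $u_o=1$ for the options that agree with a fixed satisfying assignment, and $u_o=0$ for the others. Then $\pi$ and all $d_w$ vanish, so every score equals $k$.

If it is unsatisfiable, fix any $\mathbf u$. The minimizers in (2) form an assignment, which violates some group $\Gamma$. Every option of $\Gamma$ differs from this assignment on some word, so
$$
\sum_w d_w\ge\sum_{o\text{ of }\Gamma}u_o\ge1-\pi .
$$
Since $\pi\ge0$, some block has $\pi+D(\mathbf v_t)\ge1/(k+1)$, and its score is zero. ∎

We now combine the scores. Let $\operatorname{clip}(z)=z_+-(z-1)_+$, and define the staircase
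$$
T(x)=\sum_{r=0}^{k-1}\operatorname{clip}\big(2(x-r)-1\big).
$$
It is nondecreasing, is at most $k$, and equals $r$ on $[r,r+\frac12]$ for $r=0,\dots,k$. Put
$$
I=\min_{1\le t\le k}T(t-1+h_t),\qquad J=\min_{1\le t\le k}T(k-t+h_{t+1}).
$$
These are continuous versions of the lengths of the longest prefix and suffix of blocks that pass their tests. Define
$$
F=I-\min(J,\,k-1-I),\qquad G=1-J+\min(I,\,k-1-J). \tag{3}
$$
Reversing the order of the blocks exchanges $I$ and $J$, and so turns $F$ into $1-G$. Moreover,
$$
F-G=2\,(I+J-k+1)_+-1. \tag{4}
$$
The key point is that $F$ can be evaluated with one test fewer than there are blocks.

**Lemma 3.** *There is a ReLU circuit $\Psi$, constructible in polynomial time, with $\Psi(\cdot,0)=F$ and $\Psi(\cdot,1)=G$ on $\mathcal U$, whose number of gates satisfies*
$$
N\le\Big(\frac{k}{k+1}+(4k+3)\eta\Big)n+O(1). \tag{5}
$$

*Proof.* For signals $v,v'\in[-B,B]$, the two-gate selector
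$$
\operatorname{sel}(e;v,v')=(v+B-2Be)_++\big(v'+B-2B(1-e)\big)_+-B
$$
returns $v$ if $e=0$ and $v'$ if $e=1$. We apply it to vectors coordinatewise, with an integer $B$ bounding the signals.

Start with $x_0=k$. For $t=1,\dots,k$, compute
$$
\begin{aligned}
e_t&=\operatorname{clip}(2t-1-2x_{t-1}),\\
\hat h_t&=k\Big(1-(k+1)\big[\pi+D(\operatorname{sel}(e_t;\mathbf v_t,\mathbf v_{t+1}))\big]\Big)_+,\\
x_t&=\min(x_{t-1},\,t-1+\hat h_t).
\end{aligned}
$$
If $x_{t-1}\ge t-\frac12$, then $\hat h_t=h_t$. If $x_{t-1}\le t-1$, then $\hat h_t=h_{t+1}$. In between, we use only that $\hat h_t\ge0$.

First, we claim that
$$
T(x_t)=\min\{T(x_{t-1}),\,T(t-1+h_t)\}. \tag{6}
$$
By monotonicity of $T$, this holds with $\hat h_t$ in place of $h_t$, which settles the case $x_{t-1}\ge t-\frac12$. Otherwise $T(x_{t-1})\le t-1$, while $T(t-1+h_t)$ and $T(t-1+\hat h_t)$ are both at least $t-1$. Both sides of (6) then equal $T(x_{t-1})$. Iterating (6) gives $T(x_k)=I$.

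Next, let $\hat J=\min_{1\le t\le k}T(k-t+\hat h_t)$. We compare its terms with those of $J$.

- If $t-1>I$, then $x_k<t-1$. The values $s-1+\hat h_s$ with $s\ge t$ are at least $t-1$, so $x_{t-1}=x_k<t-1$. Hence $\hat h_t=h_{t+1}$, and the two terms agree.
- If $t-1\le I$, both terms are at least $k-t\ge k-1-I$.

It follows that $\min(\hat J,k-1-I)=\min(J,k-1-I)$. Thus $F$ is computed with $k$ copies of $D$, one copy of $\pi$, $k$ vector selectors, and $O(1)$ further gates.

Finally, feed this circuit with $\operatorname{sel}(\lambda;\mathbf v_t,\mathbf v_{k+2-t})$ in place of $\mathbf v_t$. Its output $y$ is $F$ when $\lambda=0$ and $1-G$ when $\lambda=1$. Return $\operatorname{sel}(\lambda;y,1-y)$. There are $2k+1$ vector selectors in total, each with at most $2\eta n+O(1)$ gates, which gives (5). ∎

**Theorem 1.** *Assume SETH. For every integer $k\ge1$, every $\alpha<2k+1$ and every $\varepsilon\in(0,1)$, no algorithm computes an $\alpha$-tight bound for all ReLU networks in time $O^*(R^{1+1/k-\varepsilon})$.*

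*Proof.* Given a $q$-CNF formula, sparsify it with parameter $\eta$. For each resulting formula, apply Lemmas 2, 3 and 1. This gives a network of polynomial size with $\Phi=F$, $\Phi_{\mathsf Q}=G$ and $R\le2^N$.

If that formula is satisfiable, some input has $I=J=k$, and (4) gives $\rho\ge2k+1$.

If it is unsatisfiable, every input has $h_t=0$ for some $t$. Then $I\le t-1$ and $J\le k+1-t$, where the extreme cases follow from $T\le k$. Hence $I+J\le k$, and (4) gives $\rho\le1$.

An $\alpha$-tight bound distinguishes the two cases. By (5), the total running time is $O^*(2^{\xi n})$ with
$$
\xi=\eta+\Big(1+\frac1k-\varepsilon\Big)\Big(\frac k{k+1}+(4k+3)\eta\Big).
$$
At $\eta=0$ this is at most $1-\varepsilon/2$. So some $\eta>0$, depending only on $k$ and $\varepsilon$, gives $\xi\le1-\varepsilon/4$ for every $q$. This contradicts SETH. ∎

**Remark 2.** For $0<\beta<1$, take $k=\lceil1/\beta\rceil-1$. Theorem 1 shows that time $O^*(R^{1+\beta})$ cannot guarantee a factor below $2/\beta-1$. In particular, time $O^*(R^{1+o(1)})$ cannot guarantee any constant factor. This applies to every algorithm, including the interval-based search in [1]. The proof also gives the theorem with $R$ replaced by $2^N$, where $N$ bounds the number of neurons in each network whose state varies over $\mathcal U$.

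### C. Networks with Threshold Neurons

A threshold neuron lets a network change what it tests abruptly. We use this to make two computations that start on disjoint halves of the variables join at the first failure.

Take a $q$-CNF formula, $q\ge2$, on $n=2m$ variables. Arrange the corresponding inputs in two tracks $u_{t,j}$, with $1\le t\le m$ and $j\in\{0,1\}$. A positive literal has value $u_{t,j}$, and a negative literal has value $1-u_{t,j}$.

Call $\mathbf u$ *admissible* if the literal values in every clause sum to more than $1/2$. Call a coordinate *low* if it is at most $1/(2q)$, *high* if it is at least $1-1/(2q)$, and *bad* otherwise. For an integer $1\le M\le m$, define $\Psi(\mathbf u,\lambda)$ by the following walk.

1. Check the admissibility inequalities in order. At the first violation, stop and return $0$.
2. Set the track $j=\lambda$ and the counter $c=0$.
3. For $t=1,\dots,m$, inspect $u_{t,j}$. If it is bad:
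   - increase $c$ by one, replace $j$ by $1-j$, and inspect the new $u_{t,j}$;
   - if this coordinate is also bad, or if $c=M$, stop and return $0$.
4. Return $(-1)^j(M-c)$.

**Lemma 4.** *If the formula is satisfiable, then $\Psi(\mathbf u,0)-\Psi(\mathbf u,1)=2M$ for some $\mathbf u\in\mathcal U$. Otherwise, $|\Psi(\mathbf u,0)-\Psi(\mathbf u,1)|\le1$ for all $\mathbf u\in\mathcal U$.*

*Proof.* A satisfying assignment is admissible and has no bad coordinate, so the two walks return $M$ and $-M$.

Now let the formula be unsatisfiable. On inadmissible inputs both walks return $0$. An admissible input has, in every clause, a literal of value greater than $1/(2q)$. If no coordinate were bad, rounding the input would satisfy the formula. So there is a first position $t$ with a bad coordinate.

If both coordinates at $t$ are bad, both walks return $0$. Otherwise exactly one walk changes track at $t$. From then on, until one of them stops, the walks inspect the same coordinates and their counters differ by one. There are three possible endings.

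- They meet a position with two bad coordinates, and both return $0$.
- The larger counter reaches $M$, and that walk returns $0$. The other counter is then $M-1$, so the other walk returns a value of modulus at most one.
- Both reach step 4. They are on the same track, so their outputs differ by one. ∎

**Lemma 5.** *The function $\Psi$ has a threshold circuit, constructible in polynomial time, that takes at most $2^m(3em/M)^M+n^{O(q)}$ patterns for each $\lambda\in\{0,1\}$.*

*Proof.* Checking a clause is one test of the form $\mathbf 1[z>0]$, with $z$ an integer affine function of $\mathbf u$. Inspecting a coordinate is two such tests. Provide a gate for every test that the walk might perform, in the order of execution. Let $a$ be the bit indicating that the test is actually performed, and use the gate
$$
\mathbf 1[z-B(1-a)>0]=a\,\mathbf 1[z>0],\qquad B>\max_{\mathcal U}|z|.
$$
The bits $a$, the track, the counter and the binary digits of the output are computed from $\lambda$ and earlier test gates by Boolean circuits of polynomial size. Threshold gates implement these circuits. Since unperformed tests return zero, the outcomes of the performed tests determine the entire activation pattern.

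Inadmissible inputs give at most one pattern per clause. For an admissible input, the outcomes are specified by three items:

- the positions whose first inspection is bad, with at most $\sum_{i\le M}\binom mi\le(em/M)^M$ choices;
- the results, low or high, of the other first inspections, with at most $2^m$ choices;
- the results of the second inspections, with at most $3^M$ choices. ∎

**Theorem 2.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$ such that no algorithm computes a $(1+c_\varepsilon\log_2R)$-tight bound for all ReLU–threshold networks in time $O^*(R^{2-\varepsilon})$.*

*Proof.* Choose $\kappa\in(0,1)$ with $(3e/\kappa)^\kappa\le2^{\varepsilon/2}$. Set $M=\lfloor\kappa m\rfloor$ and $c_\varepsilon=\kappa/2$. Since $(3em/x)^x$ increases on $(0,m]$, Lemmas 5 and 1 turn any $q$-CNF formula into a network with
$$
R\le2^{(1+\varepsilon/2)m}+n^{O(q)}.
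$$
For large $m$ we have $\log_2R\le2m$, and hence $1+c_\varepsilon\log_2R\le1+\kappa m<2M$. By Lemma 4, a bound of this tightness decides satisfiability. The running time would be
$$
O^*\big(2^{(2-\varepsilon)(1+\varepsilon/2)m}\big)=O^*\big(2^{(1-\varepsilon^2/4)n}\big)
$$
for every $q$, contradicting SETH. ∎

**Remark 3.** Theorem 2 matches the upper bound in Remark 1. For these networks, the optimal exponent of $R$ is 2 for every tightness factor from $1$ up to $o(\log R)$. The merged network attains this exponent while returning the exact error.

### D. Nondegenerate Networks

The networks above are very sensitive to one parameter. We now show that, for ReLU networks, merging can be avoided up to a second-order error when no such sensitivity or degeneracy is present.

Let $\theta$ be the parameter vector. For a vector $s$ with one bit per hidden neuron, replace the $i$-th activation by $z\mapsto s_iz$. The resulting pre-activations $z_i^s(\mathbf u;\theta)$ and output $y^s(\mathbf u;\theta)$ are affine in $\mathbf u$ and polynomial in $\theta$. Define the margins
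$$
\omega_s(\mathbf u;\theta)=\min_i\,(2s_i-1)z_i^s(\mathbf u;\theta),\qquad
\mu_s=\max_{\mathbf u\in\mathcal U}\omega_s(\mathbf u;\theta),\qquad
\mu=\min_s|\mu_s|.
$$
The network equals $y^s$ wherever $\omega_s\ge0$, and every input has such an $s$.

Let $K$ bound, for every $z_i^s$ and $y^s$, the sum of the moduli of all first and second partial derivatives with respect to the parameters. The bound is taken over $\mathcal U$ and over all parameter vectors within sup-distance one of $\theta$. Put
$$
E_s(\mathbf u)=y^s(\mathbf u;\theta)-y^s(\mathbf u;\mathsf Q(\theta)),\qquad
\rho_0=\max\{|E_s(\mathbf u)|:\mathbf u\in\mathcal U,\ \omega_s(\mathbf u;\theta)\ge0\}.
$$
If $\mu>0$, only activation patterns of $\Phi$ contribute to $\rho_0$. Once these are listed, $\rho_0$ is found by at most $2R$ linear programs.

**Theorem 3.** *If $K\delta<\mu$, then $|\rho-\rho_0|\le(K+2K^2/\mu)\,\delta^2$. For any fixed weights, $\mu>0$ for almost all biases.*

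*Proof.* Let $\theta_\tau=\theta+\tau(\mathsf Q(\theta)-\theta)$ for $\tau\in[0,1]$. Along this segment every $\omega_s$ changes by at most $K\delta$. Also, $|E_s|\le K\delta$ on $\mathcal U$.

Set $\nu=K\delta/\mu<1$. For $s$ with $\mu_s>0$, let $\mathbf c_s$ attain $\mu_s$, and write $\mathbf u'=(1-\nu)\mathbf u+\nu\mathbf c_s$. Since $\omega_s$ is concave and $E_s$ is affine in $\mathbf u$,
$$
\omega_s(\mathbf u';\theta)\ge(1-\nu)\,\omega_s(\mathbf u;\theta)+K\delta,\qquad
|E_s(\mathbf u')-E_s(\mathbf u)|\le2\nu K\delta. \tag{7}
$$

First, let $(s,\mathbf u)$ attain $\rho_0$. By (7), the margin of $s$ at $\mathbf u'$ is nonnegative in both networks. Their difference at $\mathbf u'$ is therefore $E_s(\mathbf u')$, which gives $\rho\ge\rho_0-2\nu K\delta$.

Next, fix any $\mathbf u$. The network output at $\theta_\tau$ is continuous and piecewise polynomial in $\tau$. On each piece it equals $y^s(\mathbf u;\theta_\tau)$ for some $s$ with $\omega_s(\mathbf u;\theta)\ge-K\delta>-\mu$. This forces $\mu_s\ge\mu$. Then (7) gives $\omega_s(\mathbf u';\theta)\ge0$, and hence $|E_s(\mathbf u)|\le\rho_0+2\nu K\delta$. The derivative of $y^s(\mathbf u;\theta_\tau)$ in $\tau$ differs from $-E_s(\mathbf u)$ by at most $K\delta^2$. Integrating over $[0,1]$ yields $\rho\le\rho_0+2\nu K\delta+K\delta^2$.

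Finally, for fixed weights and $s$, the hidden biases determine the constant terms of the $z_i^s$ through an invertible triangular linear map. Adding $t(2s_i-1)$ to each of these terms adds $t$ to $\mu_s$. By Fubini's theorem, $\mu_s=0$ only on a null set, and there are finitely many $s$. ∎

## IV. Numerical Example

Table I evaluates (3) for $k=2$ when every score is $0$ or $2$. Each network runs two of the three tests.

**Table I. Outputs of the construction for $k=2$**

| $(h_1,h_2,h_3)$ | $(I,J)$ | $\Phi$ | $\Phi_{\mathsf Q}$ | Error |
|---|---|---|---|---|
| $(2,2,0)$ | $(2,0)$ | $3$ | $2$ | $1$ |
| $(2,0,0)$ | $(1,0)$ | $1$ | $2$ | $1$ |
| $(2,0,2)$ | $(1,1)$ | $1$ | $0$ | $1$ |
| $(0,0,2)$ | $(0,1)$ | $-1$ | $0$ | $1$ |
| $(0,2,2)$ | $(0,2)$ | $-1$ | $-2$ | $1$ |
| $(0,\text{any},0)$ | $(0,0)$ | $0$ | $1$ | $1$ |
| $(2,2,2)$ | $(2,2)$ | $3$ | $-2$ | $5$ |

The last row occurs only if the formula is satisfiable. The original network cannot distinguish it from the first row, and the quantized network cannot distinguish it from the fifth. The first five rows link its outputs $3$ and $-2$ by five unit steps, where fixed halves would allow only three.

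For the walk of Section III-C, take $m=6$ and $M=4$. An admissible input with no bad coordinate gives outputs $4$ and $-4$. If exactly $u_{2,0}$ and $u_{4,1}$ are bad, the walks join at position 2, change track together at position 4, and return $2$ and $3$.

## V. Conclusions

This paper bounded how much can be gained over the merged-network method by accepting a looser guaranteed quantization error. Under SETH, the quadratic cost of merging is optimal for ReLU–threshold networks at every constant tightness factor. For ReLU networks, a factor below $2k+1$ requires exponent at least $1+1/k$. For a nondegenerate ReLU network at sufficiently high precision, the patterns of the original network suffice up to a second-order error.

The lower bounds are worst-case results, and their input dimension grows with the network. For $k\ge2$ we have no algorithm matching Theorem 1. Theorem 2 does not transfer to ReLU networks by replacing thresholds with steep ramps, because the count in Lemma 5 does not cover inputs on the ramps. Whether some constant factor can be achieved for all ReLU networks in time $O^*(R^{2-\varepsilon})$ remains open.
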